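\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}

\title{Sharp Mean-Square Thresholds for Stochastic Systems\\ with a Noise-Dependent Time-varying Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Han study control systems whose random delay is independent of the driving Brownian motion. We ask how much of the resulting moment estimate survives when the delay is only adapted. For $dX_t=-\frac12X_tdt+\sqrt\rho\,X_{\tau(t)}dW_t$, the second moment is bounded for all independent delays exactly when $\rho\le1$. For adapted delays with occupation density at most $L$, we prove that the exact condition is $\rho\le\max_{p\ge2}L^{-2/p}/(p-1)$. This equals $1/L$ if and only if $L\le e^2$. The result extends to a class of dissipative Lipschitz systems. For increasing delays with $\tau'\ge1/L$, the threshold of the scalar equation is exactly $1/L$ when $L$ is close to $1$, and is asymptotic to $1/(2\log L)$ as $L\to\infty$. As an application, we give a linear quadratic problem with bounded controls whose value, for large initial states, grows exponentially in the horizon. The value is bounded once the delay is replaced by an independent copy.
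\end{abstract}

\section{Introduction}

Let $W$ be a Brownian motion and let $\tau(t)$ be an adapted random function with $0\le\tau(t)\le t$. We consider the equation
\begin{equation}\label{gen}
dX_t=b(t,X_t,X_{\tau(t)})dt+\sigma(t,X_t,X_{\tau(t)})dW_t,\qquad X_0=x .
\end{equation}
Li and Han \cite{LH} derive a maximum principle for the controlled form of \eqref{gen} when $\tau$ is increasing, differentiable and independent of $W$. They use independence to bound $E|X_{\tau(t)}|^2$ by $\sup_{s\le t}E|X_s|^2$, a bound that is valid after conditioning on $\tau$. For a dissipative system it gives estimates that depend neither on the delay nor on the horizon. For example, the solution of
\begin{equation}\label{model}
dX_t=-\tfrac12X_tdt+\sqrt\rho\,X_{\tau(t)}dW_t,\qquad X_0=1,
\end{equation}
satisfies $EX_t^2\le1$ for every independent delay if $\rho\le1$. For $\rho>1$ this fails already with $\tau(t)=t$. Our question is how far the independence assumption can be removed.

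There are two classical approaches to such estimates. The Razumikhin--Halanay method \cite{Hal,Mao} uses the bound above and gives $\rho\le1$. The Lyapunov--Krasovskii method \cite{MY} assumes $\tau'\ge1/L$, changes variables, and gives $\rho\le1/L$. Wu, Wang and Lu \cite{WWL} apply both to switching systems with deterministic delays. The change of variables needs only a bound on the occupation density of $\tau$. Peng and Yang \cite{PY} assume such a bound for anticipated backward equations, and Dong and Mao \cite{DM} assume one for non-differentiable delays. Exact mean-square criteria for time-invariant delays are due to Appleby, Mao and Riedle \cite{AMR} and to Appleby and Tai \cite{AT}. Appleby and Buckwar \cite{AB} treat the pantograph case $\tau(t)=t/L$, and Akhtari \cite{Ak} studies numerical schemes for state-dependent delays. We have found no exact threshold in terms of $L$ for delays that depend on the noise.

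For independent delays the factor $1/L$ is unnecessary. We show that for adapted delays it is exact when $L$ is small, and we find what replaces it when $L$ is large. The thresholds for \eqref{model} are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Delays & Threshold for $\rho$ & \\
\hline
independent of $W$ & $1$ & classical\\
adapted, occupation density $\le L$ & $\max_{p\ge2}L^{-2/p}/(p-1)$ & Theorem \ref{main}\\
adapted, $\tau'\ge1/L$, $L$ close to $1$ & $1/L$ & Theorem \ref{inc}(i)\\
adapted, $\tau'\ge1/L$, $L\to\infty$ & $(1+o(1))/(2\log L)$ & Theorem \ref{inc}(ii)\\
\hline
\end{tabular}
\end{center}
The second threshold equals $1/L$ up to $L=e^2$ and is asymptotic to $1/(2e\log L)$. Thus, for large $L$, monotonicity of the delay is worth a factor $e$. In the second and third rows, sufficiency is the Krasovskii argument, and the contribution is the construction of destabilizing delays. The last row also needs a new Lyapunov functional. All our examples have $t-\tau(t)$ bounded, and the increasing ones are smooth. We do not determine the threshold for increasing delays at intermediate values of $L$.

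Several tools are borrowed. The stationarity identity for occupation measures in Section 3 is standard in ergodic control \cite{St}, and the optimization over $p$ is analogous to the formula for the speed of a branching random walk \cite{Bi}. Lemma \ref{disorder} adapts ideas from directed polymers: fractional moments with coarse graining \cite{CV,La}, and the use of the quadratic variation of the total mass \cite{CH}.

Section 2 defines the classes of delays and records the classical bounds. Section 3 proves the exact threshold, Section 4 treats increasing delays, and Section 5 applies the examples to linear quadratic control.

\section{Stochastic differential equation with adapted delay}

Let $(\Omega,\cF,(\cF_t),P)$ satisfy the usual conditions and carry an $(\cF_t)$-Brownian motion $W$, with augmented natural filtration $\mathbb F^W$. A \emph{delay} is a progressively measurable process with $0\le\tau(t)\le t$. It has \emph{bounded lag} if $t-\tau(t)$ is bounded by a constant. Write $|A|$ for Lebesgue measure. For $L\ge1$ define
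\begin{align*}
\cT_L&=\{\tau:\ \text{a.s., } |\{t:\tau(t)\in A\}|\le L|A|\text{ for all Borel sets }A\},\\
\cI_L&=\{\tau:\ \text{a.s., $\tau$ is $C^1$ and }\tau'\ge1/L\}\subset\cT_L .
\end{align*}
For $\tau\in\cT_L$ and Borel $g\ge0$ we have, path by path,
\begin{equation}\label{cov}
\int_0^tg(\tau(s))ds\le L\int_0^tg(s)ds .
\end{equation}
An equation is called \emph{stable} on a class of delays if $E|X_t|^2$ is bounded uniformly over $t\ge0$ and over the class. It is called \emph{unstable} on the class if some $\mathbb F^W$-adapted delay in the class, with bounded lag, gives
\[
\limsup_{t\to\infty}t^{-1}\log E|X_t|^2>0 .
\]

In \eqref{gen}, $X$ and $W$ may have any finite dimensions. We assume that $b$ and $\sigma$ are measurable, are Lipschitz in $(x,y)$ uniformly in $t$, and satisfy
\begin{equation}\label{diss}
\langle x,b(t,x,y)\rangle\le-\alpha|x|^2+B|x||y|,\qquad|\sigma(t,x,y)|\le D|x|+F|y| ,
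\end{equation}
where
\begin{equation}\label{raz}
B,D\ge0,\qquad F>0,\qquad 2B+(D+F)^2\le2\alpha .
\end{equation}
The extremal member of this class will be the scalar equation
\begin{equation}\label{lin}
dX_t=(-\alpha X_t+BX_{\tau(t)})dt+(DX_t+FX_{\tau(t)})dW_t,\qquad X_0=1 .
\end{equation}
If the last inequality in \eqref{raz} fails, then $\tau(t)=t$ already destabilizes \eqref{lin}. The next three lemmas are standard.

\begin{lemma}\label{exist}
For every delay, \eqref{gen} has a unique solution. For $p\ge2$ it satisfies $E\sup_{t\le T}|X_t|^p\le C|x|^p$, where $C$ depends only on $p$, $T$ and the Lipschitz constant.
\end{lemma}

\begin{proof}
By \eqref{diss} the coefficients vanish at $x=y=0$. Since $|X_{\tau(t)}-\tilde X_{\tau(t)}|\le\sup_{s\le t}|X_s-\tilde X_s|$, Picard iteration and Gronwall's inequality apply to $E\sup_{s\le t}|\cdot|^p$.
\end{proof}

Thus existence and uniqueness do not need independence. The difference appears over long horizons.

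\begin{lemma}\label{indep}
If $\tau$ is independent of $W$, then $E[|X_t|^2\mid\tau]\le|x|^2$. If moreover the lag is bounded and $2B+(D+F)^2<2\alpha$, then $E[|X_t|^2\mid\tau]\le|x|^2e^{-\lambda t}$ for a constant $\lambda>0$.
\end{lemma}

\begin{proof}
After conditioning, $\tau$ is deterministic. Then $m(t)=E|X_t|^2$ satisfies $m'\le-am+c\,m\circ\tau$, where $c=B+DF+F^2\le a=2\alpha-B-DF-D^2$. Hence $m(t)\le e^{-at}|x|^2+(1-e^{-at})\max_{[0,t]}m$, which gives the first claim. The second is Halanay's inequality \cite{Hal}, with $\lambda$ defined by $a-\lambda=ce^{\lambda h}$ and $h$ a bound on the lag.
\end{proof}

Put $\bar p=1+2\alpha/D^2\in(2,\infty]$. For $1<p<\bar p$ let $k(p)$ be the positive root of
\begin{equation}\label{kdef}
Bk+\tfrac{p-1}2(D+Fk)^2=\alpha .
\end{equation}
The function $k$ is smooth and strictly decreasing, $k(2)\ge1$, and $k(p)\to0$ as $p\uparrow\bar p$. We may therefore define
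\[
L_*=\max_{2\le p<\bar p}k(p)^p\ \ge1 .
\]

\begin{lemma}\label{kras}
If $L\le L_*$ and $\tau\in\cT_L$, then $E|X_t|^2\le|x|^2$ for all $t$.
\end{lemma}

\begin{proof}
Take $p\ge2$ with $L^{1/p}\le k(p)$. It\^o's formula, H\"older's inequality and \eqref{cov} give
\[
E|X_t|^p\le|x|^p+p\Big[-\alpha+BL^{1/p}+\tfrac{p-1}2(D+FL^{1/p})^2\Big]E\int_0^t|X_s|^pds\le|x|^p.\qedhere
\]
\end{proof}

\section{The exact threshold}

\begin{theorem}\label{main}
Assume \eqref{raz}. If $1\le L\le L_*$, every Lipschitz equation \eqref{gen} satisfying \eqref{diss} is stable on $\cT_L$. If $L>L_*$, the linear equation \eqref{lin} is unstable on $\cT_L$.
\end{theorem}

\begin{remark}
For \eqref{model} we have $k(p)=(\rho(p-1))^{-1/2}$. So stability on $\cT_L$ is equivalent to
\[
\rho\le\rho_*(L):=\max_{p\ge2}\frac{L^{-2/p}}{p-1}.
\]
The derivative in $p$ has the sign of $2\log L-p^2/(p-1)$. Hence $\rho_*(L)=1/L$ for $L\le e^2$. For $L>e^2$ the maximum is attained only at $p=\log L+\sqrt{\log^2L-2\log L}>2$, and $\rho_*(L)\sim1/(2e\log L)$ as $L\to\infty$. In this range a higher moment decides whether the second moment is bounded.
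\end{remark}

The first half of the theorem is Lemma \ref{kras}. For the second half we treat the past trajectory as a stock of values, each of which the delay may read at most $L$ times. We look for a reading rule that produces a new stock at a larger scale. The rule is $X_{\tau(t)}\approx k(p)X_t$, with $p$ increasing slowly in $\log|X_t|$.

Fix $L_*<L'<L$. By continuity there are $1<p_0<2<p_1<\bar p$, $\kappa>1$ and $\gamma>0$ with
\begin{equation}\label{choice}
k(p_0)>1,\qquad\kappa k(p_1)<1,\qquad L'(\kappa k(p))^{-p}\ge1+2\gamma\quad\text{on }[p_0,p_1].
\end{equation}
For a large integer $N$ put
\[
u_i=N(p_i-2),\qquad p(u)=2+u/N,\qquad\psi(u)=u+\log k(p(u))\quad(u_0\le u\le u_1).
\]
Then $\psi'=1+O(1/N)$. Divide $[u_0,u_1)$ into finitely many half-open intervals $U$ of length at most $N^{-2}$. We define triples $(S_j,R_j,w_j)$ of two kinds.
\begin{itemize}
\item \emph{Regular triples:} $(\pm e^U,\pm e^{\psi(U)},L')$, one for each $U$ and each sign.
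\item \emph{Two exceptional triples:} $(S,R,L-L')$ and $((-S)\setminus\{0\},-R,L-L')$, where $S=[0,e^{u_0})\cup[e^{u_1},\infty)$ and $R=[1,e)$.
\end{itemize}
When the state is in $S_j$, the delay will read a value in $R_j$. The sets $S_j$ partition $\R$, and
\begin{equation}\label{weights}
\sum_jw_j\mathbf 1_{R_j}\le L .
\end{equation}
Let $\Gamma$ be the closure of $\bigcup_jS_j\times R_j$. Call a probability measure $m$ on $\Gamma$ \emph{balanced} if
\begin{equation}\label{bal}
\int\Big[(-\alpha x+By)g(x)+\tfrac12(Dx+Fy)^2g'(x)\Big]m(dx,dy)=0\qquad\text{for all }g\in C_c^1(\R).
\end{equation}

\begin{lemma}\label{supply}
For large $N$ there are numbers $d_j>0$ such that the first marginal $\mu$ of every balanced measure has a density and satisfies
\[
\mu(S_j)<d_j<w_j\,\mu(\kappa R_j)\qquad\text{for all }j .
\]
\end{lemma}

\begin{proof}
Let $\bar a(x)$ and $\bar b(x)$ be the conditional means of $(Dx+Fy)^2$ and $-\alpha x+By$ given $x$. On $\Gamma$ we have $xy\ge0$, and $|y|$ is bounded away from zero. So $\bar a$ is bounded away from zero too. Equation \eqref{bal} says that $(\bar a\mu)'=2\bar b\mu$ in the sense of distributions. Hence $\bar a\mu$ has a density $G$, the measure $\mu$ has density $G/\bar a$, and $G$ is a positive, locally absolutely continuous solution of $G'=2\bar bG/\bar a$.

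All error terms below refer to $N\to\infty$ and are uniform in $m$ and $u$. Define $c>0$ by $G(0)=c\exp(-u_0-u_0^2/(2N))$.

For $|x|<e^{u_0}$ we have $\bar a\ge F^2$ and $\bar b=O(1)$. Since $e^{u_0}\to0$, it follows that $G=(1+o(1))G(0)$ there, and
\[
\mu(|x|<e^{u_0})=O\big(ce^{-u_0^2/(2N)}\big)=o(c).
\]

For $x=\pm e^u$ with $u_0<u<u_1$ we have $y/x=k(p(u))(1+O(N^{-2}))$ on $\Gamma$. By \eqref{kdef},
\[
\frac d{du}\log G(\pm e^u)=\frac{2x\bar b(x)}{\bar a(x)}=1-p(u)+O(N^{-2}).
\]
As $u_1-u_0=O(N)$, we get $G(\pm e^u)=(1+o(1))c\exp(-u-u^2/(2N))$. Therefore, for $A\subset[u_0,u_1]$,
\begin{equation}\label{dens}
\mu(\pm e^A)=(1+o(1))\,c\int_Af(u)du,\qquad f(u)=\frac{\exp(-2u-u^2/(2N))}{(D+Fk(p(u)))^2}.
\end{equation}

For $x>e^{u_1}$ we have $2\bar b\le-1$. Integrating $G'=2\bar b\mu$ gives $\mu(x\ge e^{u_1})\le G(e^{u_1})=o(c)$. The negative half-line is treated in the same way.

The integral of $f$ over any fixed interval is bounded below as $N\to\infty$. Since $\mu$ has mass one, $c=(1+o(1))c_N$, where $c_N=(2\int_{u_0}^{u_1}f)^{-1}$ does not depend on $m$. For an exceptional triple we have shown $\mu(S_j)=o(c_N)$, so by \eqref{dens} we may take
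\[
d_j=\tfrac12(L-L')c_N\int_{\log\kappa}^{1+\log\kappa}f(u)du .
\]

For the regular triples put $\tilde\psi=\psi+\log\kappa$. This map is increasing, and by \eqref{choice} it sends $[u_0,u_1]$ into itself. Since $\tilde\psi(u)-u=\log(\kappa k(p(u)))$ is bounded,
\[
f(\tilde\psi(u))\tilde\psi'(u)=(1+O(1/N))\,(\kappa k(p(u)))^{-p(u)}f(u).
\]
Thus $w_j\mu(\kappa R_j)\ge(1+2\gamma+o(1))c_N\int_Uf$, while $\mu(S_j)=(1+o(1))c_N\int_Uf$. Take $d_j=(1+\gamma)c_N\int_Uf$.
\end{proof}

Fix such an $N$. For an integer $h$, a \emph{stage} is a solution of
\[
dZ_t=(-\alpha Z_t+BY_t)dt+(DZ_t+FY_t)dW_t\quad(0\le t\le h),\qquad|Z_0|\le h^{1/4},
\]
where $Y$ is progressively measurable and $Y_t\in\overline{R_j}$ whenever $\hat Z_t:=Z_{\lfloor ht\rfloor/h}\in S_j$. The stage is \emph{successful} if $|Z_h|\le h^{1/4}$ and
\begin{equation}\label{succ}
|\{t\le h:\hat Z_t\in S_j\}|<d_jh<w_j|\{t\le h:Z_t\in\kappa R_j\}|\qquad\text{for all }j .
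\end{equation}

\begin{lemma}\label{stage}
The probability of success tends to $1$ as $h\to\infty$, uniformly over all stages.
\end{lemma}

\begin{proof}
Take any sequence of stages with $h\to\infty$. Since $Y$ is bounded and $D^2<2\alpha$, we have $EZ_t^2\le C+\sqrt h\,e^{-\lambda t}$ with fixed $C,\lambda>0$. Consequently
\[
P(|Z_h|>h^{1/4})\to0,\qquad\frac1hE\int_0^hZ_t^2dt=O(1),\qquad\frac1hE\int_0^h|Z_t-\hat Z_t|^2dt\to0 .
\]
So the laws of the random measures $m_h=h^{-1}\int_0^h\delta_{(\hat Z_t,Z_t,Y_t)}dt$ are tight. Every limit in law is almost surely carried by $\{\hat z=z,\ (z,y)\in\Gamma\}$.

Apply It\^o's formula to a primitive of $g\in C_c^1$, which is bounded. It shows that the time average of the integrand in \eqref{bal} along $(Z,Y)$ is $O(h^{-1/2})$ in $L^2$. Using a countable dense family of such $g$, we see that the $(z,y)$-marginal of the limit is almost surely balanced.

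By Lemma \ref{supply}, the limit satisfies the strict inequalities corresponding to \eqref{succ} and does not charge the boundaries of the sets involved. It therefore lies in the weak interior of the set of measures satisfying them. The portmanteau theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $h$ so that every stage succeeds with probability at least $1/\kappa$. A \emph{stock at scale $r$ and time $T$} is a family of $\cF^W_T$-measurable, absolutely continuous measures $\nu_j$ on $[0,T]$, where $\nu_j$ has mass $d_jh$ and is carried by $\{s:X_s\in rR_j\}$.

\emph{Using a stock.} Suppose that a stock is given and $|X_T|\le rh^{1/4}$. Put $Z_t=X_{T+t}/r$. Let $j(t)$ be the index with $\hat Z_t\in S_{j(t)}$, and let $c_j(t)=|\{s\le t:j(s)=j\}|$. For $0\le t<h$ define
\[
\tau(T+t)=\inf\{s:\nu_{j(t)}([0,s])>c_{j(t)}(t)\}.
\]
This defines $\tau$ and $X$ successively on intervals of length $1/h$, as functionals of $W$. The point $\tau(T+t)$ lies in the support of $\nu_{j(t)}$, so $X_{\tau(T+t)}/r\in\overline{R_{j(t)}}$. The image of Lebesgue measure under this part of $\tau$ is at most $\sum_j\nu_j$.

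If some $c_j$ reaches $d_jh$, or if the stage ends without success, put $\tau(t)=t$ from that moment on. To apply Lemma \ref{stage}, continue $Z$ after an exhaustion by using a fixed point of $R_{j(t)}$ for $Y_t$. On success no exhaustion has occurred, so this auxiliary process agrees with $X_{T+\cdot}/r$. Hence the conditional probability of success is at least $1/\kappa$.

After a success, take the initial parts of mass $d_jh$ of the measures
\[
w_j\mathbf 1\{T\le s<T+h,\ X_s\in\kappa rR_j\}ds .
\]
They form a stock at scale $\kappa r$ and time $T+h$, and $|X_{T+h}|\le\kappa rh^{1/4}$. By \eqref{weights} their total density is at most $L$. We then repeat the procedure. A successful stage is read only during the stage that follows it.

\emph{The first stock.} Let $t_1$ be large, $t_2=t_1+L-1$ and $T_0=t_1+t_2$. Put $\tau(t)=t$ on $[0,t_1)\cup[t_2,T_0)$ and $\tau(t)=(t-t_1)/(L-1)$ on $[t_1,t_2)$. This uses density $L$ on $[0,1)$ and at most $1$ on $[1,T_0)$. Let $\vartheta=1-1/L$. Choose a continuous, piecewise linear path $\phi$ such that:
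\begin{itemize}
\item $\phi=1$ on $[0,1]$, $\phi>0$ on $[0,t_1]$, $D\phi>-F/2$ on $[t_1,t_2]$, $\phi<0$ on $[t_2,T_0]$, and $\phi(T_0)=-1/2$;
\item after time $1$, $\phi$ spends more than $d_jh/(\vartheta w_j)$ units of time at an interior point of each $R_j$.
\end{itemize}
While $X$ stays in a thin tube around $\phi$, its coefficients are bounded and its diffusion coefficient is bounded away from zero. Girsanov's theorem turns $X-\phi$, stopped on leaving the tube, into a martingale with bounded quadratic variation. This is a time-changed Brownian motion, so $X$ stays in the tube with positive probability.

On that event the measures $\vartheta w_j\mathbf 1\{1\le s<T_0,\ X_s\in R_j\}ds$ contain a stock at scale $1$, with total density at most $L-1$. Off that event put $\tau(t)=t$ for $t\ge T_0$.

\emph{Conclusion.} The delay belongs to $\cT_L$ and has lag at most $T_0+2h$. The first $n$ stages all succeed with probability at least $c\kappa^{-n}$. In that case \eqref{succ} shows that the integral of $X^2$ over the $n$th stage is at least $c'\kappa^{2n}$. Hence
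\[
\int_{T_0+(n-1)h}^{T_0+nh}EX_t^2dt\ge cc'\kappa^n
\]
with $c,c'>0$ independent of $n$, and \eqref{lin} is unstable.
\end{proof}

\section{Increasing delays}

The delays of Section 3 jump back and forth. We now keep the monotonicity and differentiability required in \cite{LH} and drop only independence.

\begin{theorem}\label{inc}
Consider \eqref{model} with $0<\rho\le1$.
\begin{itemize}
\item[(i)] There is an absolute constant $L_0>1$ such that, for $1<L\le L_0$, the equation is stable on $\cI_L$ if $\rho\le1/L$ and unstable on $\cI_L$ if $\rho>1/L$.
\item[(ii)] For each $\varepsilon\in(0,1)$ there is $L(\varepsilon)$ such that, for $L\ge L(\varepsilon)$, the equation is stable on $\cI_L$ if $2\rho\log L\le1-\varepsilon$ and unstable on $\cI_L$ if $2\rho\log L\ge1+\varepsilon$.
\end{itemize}
The destabilizing delays can be taken with $C^\infty$ paths.
\end{theorem}

\begin{remark}
The classes $\cI_L$ increase with $L$. So for every $L>1$ there is $\rho<1$ for which \eqref{model} is unstable on $\cI_L$. No positive bound on the growth rate of the lag, however small, can replace independence in Lemma \ref{indep}. Our proof gives a value of $L_0$ very close to $1$, which we do not compute.
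\end{remark}

Let $\Pi$ solve \eqref{model} with the pantograph delay $\tau(t)=t/L$, the delay of the linear quadratic example in \cite{LH}. Our examples restart this delay at stopping times.

\begin{lemma}\label{restart}
If $E\Pi_S^2>1$ for a bounded $\mathbb F^W$-stopping time $S$, then \eqref{model} is unstable on $\cI_L$, with a $C^\infty$ delay.
\end{lemma}

\begin{proof}
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. For $\delta>0$ put
\[
g(t)=\frac tL+\Big(1-\frac1L\Big)\int_0^t(1-\chi(s/\delta))ds,\qquad
\tau_\delta(t)=g(t)+(t-g(t))\chi\Big(\frac{t-S}\delta\Big).
\]
Then $\tau_\delta$ is a smooth adapted delay with $\tau_\delta'\ge1/L$. It equals $t$ near $0$ and near $S+\delta$, and $|\tau_\delta(t)-t/L|\le\delta$ for $t\le S$.

Let $X^\delta$ be the corresponding solution. By Gronwall's inequality and Lemma \ref{exist}, as $\delta\to0$,
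\[
E|X^\delta_{S+\delta}-\Pi_S|^2\le C\delta+CE\int_0^S|\Pi_{g(t)}-\Pi_{t/L}|^2dt\to0 .
\]
Fix $\delta$ with $m:=E(X^\delta_{S+\delta})^2>1$, and a constant $h\ge S+\delta$.

Put $T_0=0$. Given $T_n$, compute $S$ and $\tau_\delta$ from the Brownian motion $W_{T_n+\cdot}-W_{T_n}$. Set $T_{n+1}=T_n+S+\delta$ and $\tau(T_n+t)=T_n+\tau_\delta(t)$ for $0\le t\le S+\delta$. This is a smooth delay in $\cI_L$ with lag at most $h$. By linearity,
\begin{equation}\label{regen}
X_{T_{n+1}}=\xi_{n+1}X_{T_n},\qquad\xi_{n+1}\text{ independent of }\cF_{T_n},\qquad E\xi_{n+1}^2=m .
\end{equation}
Since $T_n\le nh$, It\^o's formula and \eqref{cov} give $m^n=EX_{T_n}^2\le1+\rho L\int_0^{nh}EX_t^2dt$.
\end{proof}

Put $\beta=\rho L$. For a solution $X$ of the pantograph equation, the Krasovskii functional $\cM_t=X_t^2+\beta\int_{t/L}^tX_s^2ds$ satisfies
\begin{equation}\label{mass}
d\cM_t=(\beta-1)X_t^2dt+dN_t,\qquad dN_t=2\sqrt\rho\,X_tX_{t/L}dW_t .
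\end{equation}
For $\beta>1$ its mean increases. The next lemma shows that, for $L$ near $1$, the paths are nevertheless square integrable.

\begin{lemma}\label{disorder}
There is an absolute constant $L_0>1$ such that $\int_0^\infty\Pi_t^2dt<\infty$ a.s.\ whenever $1<L\le L_0$ and $1/L<\rho\le1$.
\end{lemma}

\begin{proof}
Let $n\ge4$ be an integer, to be fixed at the end, and put $L_0=(1+1/n)^{1/n}$. Then $1<\beta^n\le L^n\le1+1/n$. In this proof $C$ denotes absolute constants. Divide the time axis into blocks $J_i=[i\sqrt n,(i+1)\sqrt n)$ and define
\[
\Phi_t=|X_t|+\sum_i\Big(\beta\int_{J_i\cap[t/L,t]}X_s^2ds\Big)^{1/2}.
\]
Let $t(1-1/L)\ge n^5$ and $T=L^nt$. We claim that, for a suitable absolute $n$,
\begin{equation}\label{contract}
E[\Phi_T\mid\cF_t]\le\tfrac12\Phi_t,\qquad E\Big[\Big(\int_t^TX_s^2ds\Big)^{1/2}\Bigm|\cF_t\Big]\le\sqrt{2n}\,\Phi_t .
\end{equation}
Iterating these bounds gives $E(\int_0^\infty\Pi_s^2ds)^{1/2}<\infty$, which proves the lemma.

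After time $t$ the equation can be solved by steps from any data $(X_t,X|_{[t/L,t)})\in\R\times L^2$, and the solution is linear in the data. By conditioning and the triangle inequality, it suffices to prove \eqref{contract} for deterministic data with $\Phi_t=\cM_t=1$ of two types. In the first type the history vanishes. In the second, $X_t=0$ and the history vanishes outside one block.

\emph{Step 1: location of the second moment.} For the first type put $\zeta=t$. For the second let $\zeta/L$ have density $\beta X_u^2$ on $[t/L,t)$. With independent standard exponential variables $e_k$, put $\zeta_0=\zeta+e_0$ and $\zeta_k=L\zeta_{k-1}+e_k$. It\^o's isometry gives
\[
EX_s^2=X_t^2e^{-(s-t)}+\rho\int_t^se^{-(s-v)}EX_{v/L}^2dv .
\]
Iterating this identity, and using $\zeta_k>L^kt$, we obtain
\begin{equation}\label{walk}
EX_s^2\,ds=\sum_{k<n}\beta^kP(\zeta_k\in ds)\qquad\text{on }[t,T].
\end{equation}
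For $k<n$ we have $z_k:=E\zeta_k\le L^{k+1}t+2n$ and $\operatorname{Var}\zeta_k\le Cn$. From \eqref{walk},
\begin{equation}\label{total}
E\int_t^TX_s^2ds\le2n,\qquad(\beta-1)E\int_t^TX_s^2ds\le\frac1n .
\end{equation}
This gives the second bound in \eqref{contract}. The set $\Lambda=\bigcup_{k<n}[z_k-n^{2/3},z_k+n^{2/3}]$ has measure at most $2n^{5/3}$, and Chebyshev's inequality gives $E\int_{[t,T]\setminus\Lambda}X_s^2ds\le Cn^{2/3}$.

\emph{Step 2: $\cM_T$ is usually small.} Put $\eta=n^{-1/18}$. Let $S$ be the first time after $t$ at which $\cM$ leaves $(\eta,1/\eta)$, capped at $T$. Start $N$ from $0$ at time $t$. It\^o's formula for $\cM^2$ gives $E\langle N\rangle_S\le\eta^{-2}$. It\^o's formula for $X^4$ then gives
\[
2E\int_t^SX_s^4ds\le1+\tfrac32E\langle N\rangle_S\le C\eta^{-2}.
\]
Using Cauchy--Schwarz on $\Lambda$ and Step 1 off $\Lambda$, we get $E\int_t^SX_s^2ds\le C\eta^{-1}n^{5/6}$.

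Suppose $S=T$, and let $1\le k\le n-1$. The interval $[L^kt,L^{k+1}t]$ has length at least $1$. At a point $s$ that minimizes $|X|$ on it,
\[
\eta\le\cM_s\le3\int_{L^{k-1}t}^{L^{k+1}t}X_v^2dv .
\]
Summing over $k$ gives $(n-1)\eta\le6\int_t^SX_v^2dv$. Hence $P(S=T)\le C\eta^{-2}n^{-1/6}=C\eta$.

By \eqref{mass} and \eqref{total}, $E\cM_S\le E\cM_T\le2$, so $P(\cM_S=1/\eta)\le2\eta$. The event $A=\{\cM_S=\eta\}$ therefore has $P(A^c)\le C\eta$. The same two formulas give $E[\cM_T\mathbf 1_A]\le\eta+1/n$. Applying Cauchy--Schwarz on $A$ and on $A^c$, we find
\begin{equation}\label{frac}
E\cM_T^{1/2}\le Cn^{-1/36}.
\end{equation}

\emph{Step 3: summing over blocks.} Fix $k<n$ and let $\ell_i=\operatorname{dist}(J_i,z_k)/\sqrt n$. For $R\ge1$,
\begin{equation}\label{far}
\sum_{\ell_i\ge R}P(\zeta_k\in J_i)^{1/2}\le\Big(\sum_i\ell_i^2P(\zeta_k\in J_i)\Big)^{1/2}\Big(\sum_{\ell_i\ge R}\ell_i^{-2}\Big)^{1/2}\le CR^{-1/2}.
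\end{equation}
At most $CR$ blocks lie within distance $R\sqrt n$ of $z_{n-2}$ or $z_{n-1}$. Together with $|X_T|$ they contribute at most $C(R\cM_T)^{1/2}$ to $\Phi_T$.

For the other blocks use Jensen's inequality, \eqref{walk}, and subadditivity of the square root. The terms $k=n-2$ and $k=n-1$ contribute at most $CR^{-1/2}$. If $k\le n-3$, then $z_k\le T/L^2+2n$, while $T/L-T/L^2\ge n^5$. So every block meeting $[T/L,T]$ has $\ell_i\ge n^4$, and \eqref{far} bounds the contribution of this $k$ by $Cn^{-2}$. With \eqref{frac} we obtain
\[
E\Phi_T\le C\big(R^{1/2}n^{-1/36}+R^{-1/2}+n^{-1}\big).
\]
Take $R=n^{1/36}$ and then $n$ large. This proves \eqref{contract}.
\end{proof}

\begin{lemma}\label{stop}
If $\beta>1$ and $Z:=\int_0^\infty\Pi_t^2dt<\infty$ a.s., then $E\Pi_S^2>1$ for some bounded $\mathbb F^W$-stopping time $S$.
\end{lemma}

\begin{proof}
Suppose not. Applying the assumption to truncated hitting times shows that $\Sigma=\sup_t\Pi_t^2$ satisfies $P(\Sigma>\lambda)\le1/\lambda$. Put $a=\beta-1$, and use \eqref{mass} with $X=\Pi$ and $N_0=0$.

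Since $\langle N\rangle_\infty\le4\beta\Sigma Z<\infty$, both $N$ and $\cM$ converge a.s. The limit of $\cM$ is $0$ because $Z<\infty$. Hence $N_\infty=-1-aZ$. For $\theta=a/(4\beta\mu)$, the inequality $E\exp(-\theta N_\infty-\frac12\theta^2\langle N\rangle_\infty)\le1$ now gives
\[
P(\Sigma\le\mu,\ Z\ge z)\le\exp\Big(-\frac{a^2z}{8\beta\mu}\Big).
\]
Let $\cM^*=\sup_t\cM_t$, so that $\cM^*\le\Sigma+\beta Z$. Taking $\mu=\lambda/\log^2\lambda$ and $z=\lambda/(2\beta)$, we find
\begin{equation}\label{upper}
g(\lambda):=\lambda P(\cM^*\ge\lambda)=O(\log^2\lambda)\qquad(\lambda\to\infty).
\end{equation}

For $\lambda>1$ let $T_\lambda\le\infty$ be the hitting time of $\lambda$ by $\cM$. Optional stopping in \eqref{mass} gives
\[
g(\lambda)-1=aE\int_0^{T_\lambda}\Pi_t^2dt>0 .
\]
Moreover $\cM^*\wedge\lambda\le\Sigma\wedge\lambda+\beta\int_0^{T_\lambda}\Pi_t^2dt$. Here $E[\cM^*\wedge\lambda]=1+\int_1^\lambda g(s)s^{-1}ds$ and $E[\Sigma\wedge\lambda]\le1+\log\lambda$. Therefore
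\[
g(\lambda)-1\ge\frac a\beta\int_1^\lambda(g(s)-1)\frac{ds}s .
\]
Integrating this differential inequality from $\lambda=2$ gives $g(\lambda)\ge c\lambda^{a/\beta}$ with $c>0$. This contradicts \eqref{upper}.
\end{proof}

We turn to large $L$.

\begin{lemma}\label{large}
Let $c>1$. If $L$ is large enough in terms of $c$, and $c/(2\log L)\le\rho\le1$, then $E\Pi_S^2>1$ for some bounded $\mathbb F^W$-stopping time $S$.
\end{lemma}

\begin{proof}
Choose $0<\eta<1<\kappa$ and $\vartheta$ with $\kappa^2/(c\eta^2)<\vartheta<1$. Put $v=\rho\eta^2$ and
\[
S=\inf\{t:|\Pi_t|=\kappa\text{ or }\Pi_{t/L}=\eta\}\wedge L^\vartheta,\qquad
U(x)=\frac2v\int_0^{|x|}\!\!\int_0^ye^{(y^2-z^2)/(2v)}dz\,dy .
\]
The function $U$ is convex and solves $\frac v2U''-\frac x2U'=1$. Before $S$ we have $\rho\Pi_{t/L}^2\ge v$, so It\^o's formula gives
\[
ES\le U(\kappa)\le\frac{\kappa^2}ve^{\kappa^2/(2v)}=O\big(L^{\kappa^2/(c\eta^2)}\log L\big)=o(L^\vartheta).
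\]
Thus $P(S=L^\vartheta)\to0$. By Lemma \ref{exist} and Doob's inequality, the probability that $\Pi$ reaches $\eta$ by time $L^{\vartheta-1}$ also tends to $0$. Both limits are uniform in $\rho$. Hence $E\Pi_S^2\ge\kappa^2(1-o(1))>1$.
\end{proof}

\begin{lemma}\label{better}
Let $0<c<1$. If $L$ is large enough in terms of $c$, and $2\rho\log L\le c$, then \eqref{model} is stable on $\cI_L$.
\end{lemma}

\begin{proof}
Put $p=2\log L$, so that $p\rho\le c$. Fix $r\in(\sqrt c,1)$ and put $c'=c/r^2<1$. For $M\ge0$ define
\[
V(x,M)=\begin{cases}|x|^p,&|x|\ge M,\\ M^p\exp\big(\frac p2(x^2/M^2-1)\big),&|x|<M.\end{cases}
\]
This function is $C^1$, and
\begin{equation}\label{V}
|x|^p\le V\le|x|^p+M^p,\qquad0\le V_M\le pM^{p-1}.
\end{equation}

Let $r|y|\le M$, so that $\rho y^2\le c'M^2/p$, and write $\mathcal LV=-\frac x2V_x+\frac\rho2y^2V_{xx}$. For $|x|>M$ we have $\mathcal LV\le-\frac p2(1-c')V\le-V$ once $p$ is large. For $|x|<M$ and $z=x/M$,
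\[
\mathcal LV+V\le\tfrac12V\big(3-(1-c')pz^2\big).
\]
The right side is positive only if $pz^2<3/(1-c')$. Since $e^{-p/2}=1/L$, in both regions
\begin{equation}\label{LV}
\mathcal LV\le-|x|^p+C_1M^p/L,\qquad C_1=\tfrac32e^{3/(2(1-c'))}.
\end{equation}
The derivative $V_{xx}$ is locally bounded, and both of its one-sided values at $|x|=M$ satisfy \eqref{LV}. So the use of It\^o's formula below is justified by mollifying in $x$.

Let $\tau\in\cI_L$ and $0<\delta<1$. Put $K_j=[j\delta,(j+1)\delta]$ and $X_j^*=\max_{K_j}|X|$. The stopping times $\theta_j=\tau^{-1}(j\delta)$ satisfy $\theta_j\ge j\delta$ and $\theta_{j+1}-\theta_j\le L\delta$. On $[\theta_j,\theta_{j+1}]$ the process
\[
M_t=r\max_{j\delta\le s\le\tau(t)}|X_s|
\]
is adapted, continuous and nondecreasing, and $r|X_{\tau(t)}|\le M_t\le rX_j^*$.

Let $T=J\delta$ with $J$ an integer, and put $I=E\int_0^T|X_t|^pdt<\infty$. Apply It\^o's formula to $V(X_t,M_t)$ on each interval $[\theta_j,\theta_{j+1}]\cap[0,T]$. By \eqref{V}, the initial excess $V-|X|^p$ and the $dM$ integral together are at most $(rX_j^*)^p$. Using \eqref{LV} and summing over $j$, we get
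\begin{equation}\label{I1}
I\le1+(1+C_1\delta)r^p\sum_{j<J}E(X_j^*)^p .
\end{equation}

To bound the sum, let $N_j=\max_{s\in K_j}|\int_{j\delta}^s\sqrt\rho X_{\tau(v)}dW_v|$. The equation gives
\[
(1-\delta/2)X_j^*\le\Big(\delta^{-1}\int_{K_j}|X_s|^pds\Big)^{1/p}+2N_j .
\]
A continuous martingale $N$ starting at $0$ satisfies $\|N_t\|_p\le2\sqrt p\,\|\langle N\rangle_t^{1/2}\|_p$ for $p\ge2$ \cite{CK}. Combining this with the inequalities of Doob and H\"older and with \eqref{cov},
\[
\sum_{j<J}EN_j^p\le(16p\rho\delta)^{p/2}\delta^{-1}LI\le(16e\delta)^{p/2}\delta^{-1}I .
\]
Minkowski's inequality now gives
\begin{equation}\label{I2}
\sum_{j<J}E(X_j^*)^p\le\delta^{-1}q^pI,\qquad q=\frac{1+8\sqrt{e\delta}}{1-\delta/2}.
\end{equation}
Choose $\delta$ with $rq<1$. Then take $L$ so large that $(1+C_1\delta)\delta^{-1}(rq)^p\le\frac12$. Both choices depend only on $c$. By \eqref{I1} and \eqref{I2} we have $I\le2$, and then $E|X_t|^p\le2\delta^{-1}q^p$ for all $t$.
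\end{proof}

\begin{proof}[Proof of Theorem \ref{inc}]
In (i), stability is Lemma \ref{kras}, and instability follows from Lemmas \ref{disorder}, \ref{stop} and \ref{restart}. In (ii), stability is Lemma \ref{better}, and instability follows from Lemmas \ref{large} and \ref{restart}.
\end{proof}

\section{Linear quadratic case}

We apply the examples to a linear quadratic problem of the form considered in \cite{LH}. The state equation is
\begin{equation}\label{lq}
dX_t=\big(-\tfrac12X_t+a_1u_t+a_2u_{\tau(t)}\big)dt+\big(\sqrt\rho X_{\tau(t)}+a_3u_t+a_4u_{\tau(t)}\big)dW_t,\qquad X_0=x,
\end{equation}
with real constants $a_i$. Controls are progressively measurable and take values in a bounded closed interval $\mathbf U$ containing $0$. For positive constants $Q,Q',R,G$, the value is
\[
v_T(x;\tau)=\inf_u\frac12E\Big[\int_0^T\big(QX_t^2+Q'X_{\tau(t)}^2+Ru_t^2\big)dt+GX_T^2\Big].
\]

\begin{theorem}
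Let $\rho<1$, and let $(\rho,L)$ lie in one of the two unstable ranges of Theorem \ref{inc}. There are a $C^\infty$ delay $\tau\in\cI_L$ with bounded lag and constants $x_0,c,\lambda>0$ such that
\[
v_T(x;\tau)\ge cx^2e^{\lambda T}\qquad\text{for }|x|\ge x_0\text{ and all large }T .
\]
If a delay $\tilde\tau$ has the same law as $\tau$ and is independent of $W$, then $\sup_Tv_T(x;\tilde\tau)\le Cx^2$ for a constant $C$ and all $x$.
\end{theorem}

\begin{proof}
Take the delay of Lemma \ref{restart}. It maps each interval $[T_n,T_{n+1}]$ into itself. By linearity, for any control,
\[
X_{T_{n+1}}=\xi_{n+1}X_{T_n}+\eta_{n+1},
\]
where $\xi_{n+1}$ is as in \eqref{regen} and $\eta_{n+1}$ is the terminal value of the solution of \eqref{lq} started from $0$ at time $T_n$. The controls are bounded and $T_{n+1}-T_n\le h$. So Gronwall's inequality gives $\|\eta_{n+1}\|_2\le K$, with $K$ independent of $n$ and $u$. Hence
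\[
\|X_{T_{n+1}}\|_2\ge\sqrt m\,\|X_{T_n}\|_2-K .
\]
For $|x|\ge x_0:=1+2K/(\sqrt m-1)$ it follows that $EX_{T_n}^2\ge m^nx^2/4$. On the other hand, It\^o's formula and \eqref{cov} give
\[
EX_{T_n}^2\le x^2+CE\int_0^{nh}(1+X_t^2)dt .
\]
Taking $n=\lfloor T/h\rfloor$ proves the lower bound with $\lambda=h^{-1}\log m$. For $\tilde\tau$, take $u=0$ and use the exponential bound of Lemma \ref{indep}.
\end{proof}

\begin{remark}
The same examples limit estimates for the adjoint equation of \cite{LH}. For \eqref{model}, with $\tau\in\cI_L$ and $\theta=\tau^{-1}$, its homogeneous form in the filtration $\mathbb F^W$ is
\[
-dy_t=\Big(-\tfrac12y_t+\sqrt\rho\,E\big[z_{\theta(t)}\theta'(t)\mid\cF^W_t\big]\Big)dt-z_tdW_t,\qquad z_t=0\text{ for }t>T .
\]
For any square-integrable solution, It\^o's formula and the substitution $s=\theta(t)$ give $y_0=E[y_TX_T]$. Taking $y_T=X_T$ shows that a well-posedness estimate $y_0^2\le C_TEy_T^2$ requires $C_T\ge EX_T^2$. For the destabilizing delays of Theorem \ref{inc}, such a constant must grow exponentially along a sequence of horizons.
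\end{remark}

\begin{thebibliography}{99}
\bibitem{Ak} B. Akhtari, Numerical solution of stochastic state-dependent delay differential equations: convergence and stability, \emph{Adv. Difference Equ.} 2019, Article 396.
\bibitem{AB} J. A. D. Appleby and E. Buckwar, Sufficient conditions for polynomial asymptotic behaviour of the stochastic pantograph equation, arXiv:1607.00423.
\bibitem{AMR} J. A. D. Appleby, X. Mao and M. Riedle, Geometric Brownian motion with delay: mean square characterisation, \emph{Proc. Amer. Math. Soc.} 137 (2009), 339--348.
\bibitem{AT} J. A. D. Appleby and W. Tai, Mean-square stability of multidimensional stochastic differential equations with delayed diffusion, arXiv:2611.41575.
\bibitem{Bi} J. D. Biggins, The first- and last-birth problems for a multitype age-dependent branching process, \emph{Adv. Appl. Probab.} 8 (1976), 446--459.
\bibitem{CK} E. Carlen and P. Kr\'ee, $L^p$ estimates on iterated stochastic integrals, \emph{Ann. Probab.} 19 (1991), 354--368.
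\bibitem{CH} P. Carmona and Y. Hu, On the partition function of a directed polymer in a Gaussian random environment, \emph{Probab. Theory Related Fields} 124 (2002), 431--457.
\bibitem{CV} F. Comets and V. Vargas, Majorizing multiplicative cascades for directed polymers in random media, \emph{ALEA} 2 (2006), 267--277.
\bibitem{DM} H. Dong and X. Mao, Advances in stabilization of highly nonlinear hybrid delay systems, \emph{Automatica} 136 (2022), 110086.
\bibitem{Hal} A. Halanay, \emph{Differential Equations: Stability, Oscillations, Time Lags}, Academic Press, 1966.
\bibitem{La} H. Lacoin, New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$, \emph{Comm. Math. Phys.} 294 (2010), 471--503.
\bibitem{LH} Y. Li and Y. Han, Stochastic maximum principle for control system with time-varying delay, arXiv:2401.07520.
\bibitem{Mao} X. Mao, Razumikhin-type theorems on exponential stability of stochastic functional differential equations, \emph{Stochastic Process. Appl.} 65 (1996), 233--250.
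\bibitem{MY} X. Mao and C. Yuan, \emph{Stochastic Differential Equations with Markovian Switching}, Imperial College Press, 2006.
\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009), 877--902.
\bibitem{St} R. H. Stockbridge, Time-average control of martingale problems: a linear programming formulation, \emph{Ann. Probab.} 18 (1990), 206--217.
\bibitem{WWL} X. Wu, Z. Wang and W. Lu, On time-varying delayed stochastic differential systems with non-Markovian switching parameters, arXiv:2401.15252.
\end{thebibliography}

\end{document}
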